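# Best and Worst Safeguarded Deviations in Unit-Step Projective Splitting for Two Affine Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $V_1,V_2$ be intersecting closed affine subspaces of a real Hilbert space. We determine how much the safeguarded deviations of Bello and Yusuf can speed up or slow down projective splitting on this feasibility problem, from a fixed starting point. We take unit stepsizes, constant relaxation, a constant safeguard parameter $\xi\in(0,1)$ and a zero first deviation. We assume a power law for the spectral measure of the initial error, under which the squared error without deviations has order $N^{-b}$.

If $b<1-\xi$, all admissible deviations give this same order. If $1-\xi<b<1$, the worst and best squared errors at iteration $N$ have the exact orders $N^{-(1-\xi)}$ and $N^{-\xi b/(1-b)}$, yet no single run has squared error $o(N^{-b})$. If $b>1$, finitely many deviations produce linear convergence. Controlled inertia never improves the order. Exact termination at arbitrarily late iterations is impossible for $b<1-\xi^2$. It is possible for $b>1-\xi^2$ when the relaxation parameter is one and the measure has full support.

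**Keywords:** Projective Splitting; Deviations; Lower Bounds; Convergence Rates.

**2020 Mathematics Subject Classification:** 47H05; 47J25; 49M27; 41A25.

## 1. Introduction

Given maximal monotone operators $T_1,T_2$ on a real Hilbert space $\mathcal H$, we study the inclusion

$$0\in T_1(z)+T_2(z).\tag{1.1}$$

Its extended solution set is $\mathcal S:=\{(z,w)\in\mathcal H^2: w\in T_1z,\ -w\in T_2z\}$. When $T_i$ is the normal cone operator of a closed affine subspace $V_i$, problem (1.1) asks for a point of $V_1\cap V_2$.

The projective splitting method of Eckstein and Svaiter [5, 6] approaches $\mathcal S$ by projecting onto separating half-spaces. Machado [8] proved best-iterate and ergodic complexity bounds for it. Johnstone and Eckstein [7] obtained ergodic rates, and linear rates under strong monotonicity and cocoercivity.

Bello and Yusuf [4] allow the resolvents to be evaluated at a point displaced by a *deviation vector*. They prove weak convergence whenever the norm of this vector passes a safeguard, governed by a parameter $\xi<1$. They also suggest that deviations adapted to the problem, for instance by learning, can do much more than one-dimensional inertia. Their theorem gives no rate.

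The safeguard comes from Sadeghi, Banert and Giselsson [11], who proved linear convergence under metric subregularity. With a different scheme that uses past iterates, the same authors obtained accelerated residual bounds [12]. For gradient descent with deviations of relative size $\sqrt\xi$, Banert, Rudzusika, Öktem and Adler [2, Theorem 3.1] bound the objective error by $O(N^{-(1-\xi)})$. These are guarantees over classes of problems. They do not say what the best deviations achieve on a given problem.

Without deviations, projection methods for subspaces are well understood. Linear rates are governed by the Friedrichs angle [3]. When that angle vanishes, individual orbits can converge at polynomial rates [1, 10]. As in regularization theory [9], we describe such rates through the spectral measure of the initial error.

Here we find the effect of deviations in this polynomial regime. We use the two-operator algorithm of [4] with unit stepsizes, constant parameters and a zero first deviation, and we treat its stopping test separately. Fix the problem and the starting point $p^1$. Let $\overline E_N$ and $\underline E_N$ be the supremum and infimum of $\operatorname{dist}^2(p^N,\mathcal S)$ over all admissible deviations. For two affine subspaces satisfying the power law $(\mathrm H_b)$ of Section 2, the squared error without deviations has order $N^{-b}$, and Theorem 4.5 gives the following orders.

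| Exponent | Worst error $\overline E_N$ | Best error $\underline E_N$ |
|---|---|---|
| $0<b<1-\xi$ | $N^{-b}$ | $N^{-b}$ |
| $b=1-\xi$ | $N^{-b}\log^2N$ | $N^{-b}(\log N)^{-2b/\xi}$ |
| $1-\xi<b<1$ | $N^{-(1-\xi)}$ | $N^{-\xi b/(1-b)}$ |
| $b=1$ | $N^{-(1-\xi)}$ | $\exp(-\Theta(N^\xi))$ |
| $b>1$ | $N^{-(1-\xi)}$ | $O(e^{-cN})$ |

On these problems, deviations can therefore improve the order exactly when they can worsen it. For $b<1$, a large gain at a prescribed iteration forces a large loss at an earlier one (Theorem 3.3). The controlled inertia of [4] never improves the order (Corollary 4.6), which proves a separation of the kind suggested there.

The lower bounds hold for every selection rule, even one that knows the solution. The deviations attaining them use such knowledge, so they measure what the safeguard permits and are not practical algorithms.

Section 2 contains the algorithm and preliminary lemmas. Section 3 proves bounds for general affine operators. Section 4 constructs deviations attaining these bounds and proves the main theorem. Section 5 treats the stopping test and gives an example, and Section 6 concludes.

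## 2. Preliminaries

Fix $\beta\in(0,2)$ and $\xi\in(0,1)$. The following is Algorithm 2 of [4] with $n=2$, $\rho_i^k=1$, $\beta_k=\beta$ and $\xi_k=\xi$.

**Algorithm 1: Projective Splitting with Deviations for (1.1)**

**Step 0:** Take $p^1\in\mathcal H^2$, $v^1=0$ and $k=1$.

**Step 1:** Put $\hat p^k=(\hat z^k,\hat w^k):=p^k+v^k$. Compute $y_i^k\in T_ix_i^k$ with
$$x_1^k+y_1^k=\hat z^k+\hat w^k,\qquad x_2^k+y_2^k=\hat z^k-\hat w^k.$$

**Step 2:** Let $\tilde p^{k+1}$ be the projection of $\hat p^k$ onto $\{\varphi_k\le0\}$, where
$$\varphi_k(z,w):=\langle z-x_1^k,y_1^k-w\rangle+\langle z-x_2^k,y_2^k+w\rangle .$$
Set $p^{k+1}:=p^k+\beta(\tilde p^{k+1}-\hat p^k)$.

**Step 3:** Choose $v^{k+1}$ subject to
$$\frac{\beta}{2-\beta}\|v^{k+1}\|^2\le\xi l_k^2,\qquad l_k^2:=\beta(2-\beta)\Big\|\tilde p^{k+1}-p^k-\frac{1-\beta}{2-\beta}v^k\Big\|^2 .$$
Increase $k$ and return to Step 1.

A *run* is any infinite sequence generated in this way. The run with all $v^k=0$ is denoted by $\{q^k\}$. We require $v^1=0$, as in [11], since an unrestricted first deviation could point directly at a solution.

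Throughout, the graphs of $T_1,T_2$ are affine subspaces and $\mathcal S\ne\emptyset$. After translating the graphs, we assume that the projection of $p^1$ onto $\mathcal S$ is $0$. The graphs are then linear.

Positive constants $c,C$ may depend on the problem, on $p^1,\beta,\xi$ and on fixed auxiliary exponents. They do not depend on the run or on iteration indices. The symbol $\asymp$ denotes two-sided bounds with such constants for all large indices.

**Lemma 2.1.** *There is a linear operator $G$ with $\ker G=\mathcal S$ and $\tilde p^{k+1}=\hat p^k-G\hat p^k$, such that $R:=I-2G$ is nonexpansive. Put*
$$Q:=I-\beta G,\qquad L:=\sqrt{\beta(2-\beta)}\,G,\qquad u^k:=\sqrt{\beta/(2-\beta)}\,v^k .$$
*Then Algorithm 1 reads*
$$p^{k+1}=Qp^k-Lu^k,\qquad \|u^{k+1}\|^2\le\xi l_k^2 .\tag{2.1}$$
*Moreover, $\operatorname{dist}(p^k,\mathcal S)=\|p^k\|$, and*
$$\|p^{k+1}\|^2+l_k^2\le\|p^k\|^2+\|u^k\|^2,\qquad \|Qp\|^2+\|Lp\|^2\le\|p\|^2\quad(p\in\mathcal H^2).\tag{2.2}$$
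*If $T_1,T_2$ are normal cones of subspaces, then $R$ is orthogonal and both relations in (2.2) are equalities.*

*Proof.* Apply Step 1 at $p=(z,w)$, put $a_i:=z-x_i$, and define
$$Gp:=\tfrac12(y_1+y_2,\ x_1-x_2)=\tfrac12(a_1+a_2,\ a_2-a_1).$$
Then $Gp=0$ exactly when $p\in\mathcal S$. The separator satisfies $\nabla\varphi=2Gp$ and $\varphi(p)=\|a_1\|^2+\|a_2\|^2=2\|Gp\|^2$, so the projection is $p-Gp$. This gives (2.1).

Let $R_i:=2(I+T_i)^{-1}-I$. The point $(z',w')=R(z,w)$ satisfies
$$z'-w'=R_1(z+w),\qquad z'+w'=R_2(z-w).\tag{2.3}$$
Hence $R$ is nonexpansive, and it is orthogonal when the $R_i$ are reflections in subspaces.

We have $l_k=\|u^k-L\hat p^k\|$. Expanding the squares gives
$$\|p^k\|^2+\|u^k\|^2-\|p^{k+1}\|^2-l_k^2=\tfrac\beta2\big(\|\hat p^k\|^2-\|R\hat p^k\|^2\big).$$
This proves the first relation in (2.2), which is the basic estimate of [4, 11]. The second is the same computation with zero deviation.

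Finally, a linear nonexpansive operator and its adjoint have the same fixed points. Thus the range of $G$ is orthogonal to $\mathcal S$, and every $p^k$ lies in $\mathcal S^\perp$. □

In the subspace case put $A:=L^*L=I-Q^*Q$, so that $0\le A\le I$. Let $P$ be the average of the orthogonal projections onto the two subspaces. Then (2.3) gives
$$A(z,w)=\beta(2-\beta)\big((I-P)z,\ Pw\big).\tag{2.4}$$
Let $\mu$ be the spectral measure of $A$ at $p^1$. The assumption of Sections 4 and 5 is the following.

**Assumption $(\mathrm H_b)$.** The operators $T_1,T_2$ are normal cones of intersecting closed affine subspaces, and for some $b,\kappa>0$ and $\eta\in(0,1]$,
$$\mu([0,t])=\kappa t^b+O(t^{b+\eta})\qquad(t\downarrow0).$$

**Lemma 2.2.** *Under $(\mathrm H_b)$, for every $\gamma>0$,*
$$\int t^{\gamma-b}(1-t)^k\,d\mu(t)=\kappa b\,\Gamma(\gamma)k^{-\gamma}\big(1+O(k^{-\eta})\big).$$
*In particular, $\|q^k\|^2\asymp k^{-b}$.*

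*Proof.* For the measure $\kappa bt^{b-1}dt$ this is the usual estimate of the beta integral. By integration by parts, the remainder is at most a constant times
$$\int_0^1\big(t^{\gamma+\eta-1}(1-t)^k+kt^{\gamma+\eta}(1-t)^{k-1}\big)dt=O(k^{-\gamma-\eta}).$$
Since $Q$ is normal, $\|q^k\|^2=\int(1-t)^{k-1}d\mu$. □

**Lemma 2.3.** *If $\omega>\omega'>0$, then for all vectors $x,y$,*
$$\omega'\|x+y\|^2\le\omega\|x\|^2+\frac{\omega\omega'}{\omega-\omega'}\|y\|^2 .$$

This is the Cauchy–Schwarz inequality.

## 3. Abstract Bounds for Affine Problems

This section uses only Lemma 2.1, so it applies to all affine maximal monotone $T_1,T_2$. For a given run, define
$$F_k:=\|p^k\|^2+\xi^{-1}\|u^k\|^2,\qquad X^1:=0,\qquad X^{k+1}:=QX^k+u^k .$$
The following quantities depend only on the run without deviations:
$$\Sigma_N:=\sum_{k=1}^Nk^{-(1+\xi)/2}\|q^k\|,\qquad\Lambda_N:=N^\xi\,\Sigma_N^2 .$$

**Lemma 3.1.** *Every run has the following properties.*

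(a) $F_{k+1}\le F_k-\frac{1-\xi}{\xi}\|u^k\|^2=(1-\xi)\|p^k\|^2+\xi F_k$.

(b) $p^k=q^k-LX^k$.

(c) *For all $N,M\ge1$,*
$$\Big(\sum_{j=0}^{M-1}\|q^{N+j}\|^2\Big)^{1/2}\le\sqrt M\,\|p^N\|+\|X^N\|.$$

*Proof.* Part (a) follows from (2.1) and (2.2). Part (b) follows by induction, because $Q$ and $L$ commute. By (b), $q^{N+j}=Q^jp^N+LQ^jX^N$. Telescoping (2.2) gives $\sum_j\|LQ^jX^N\|^2\le\|X^N\|^2$, and Minkowski's inequality yields (c). □

By (c), a run can overtake $\{q^k\}$ substantially only if $X^N$ is large. The next lemma bounds $X^N$. Its product weights are of the kind used in [2, Theorem 3.1].

**Lemma 3.2.** *Every run satisfies*
$$F_N\le\frac{16\Lambda_N}{N},\qquad\|X^N\|^2\le\frac{16\Lambda_N}{1-\xi}.$$

*Proof.* Set $a_1:=1$, $\omega_k:=(1-\xi)a_k/k$ and $a_{k+1}:=a_k+\omega_k$. The product formula for $a_k$ gives $k^{1-\xi}\le a_k\le ek^{1-\xi}$. We also have $\omega_{k+1}=\big(1-\frac{\xi}{k+1}\big)\omega_k$. Lemma 2.3, (2.2) and Lemma 3.1(b) imply
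$$\omega_{k+1}\|X^{k+1}\|^2\le\omega_k\big(\|X^k\|^2-\|p^k-q^k\|^2\big)+\frac{1-\xi}{\xi}a_{k+1}\|u^k\|^2 .$$
Add $a_{k+1}$ times the inequality of Lemma 3.1(a). For $W_k:=a_kF_k+\omega_k\|X^k\|^2$ we obtain
$$\begin{aligned}W_{k+1}&\le W_k+\omega_k\big(F_k-\|p^k-q^k\|^2\big)\\&\le W_k+2\omega_k\|p^k\|\|q^k\|+\xi^{-1}\omega_k\|u^k\|^2 .\end{aligned}$$
Since $\omega_k\le1-\xi$, Lemma 3.1(a) bounds the sum of the last terms by $F_1=W_1\le\Sigma_N^2$. Furthermore,
$$\omega_k\|p^k\|\le\omega_k\sqrt{W_k/a_k}\le\sqrt e\,k^{-(1+\xi)/2}\sqrt{W_k}.$$
Thus $W:=\max_{k\le N}W_k$ satisfies $W\le2\Sigma_N^2+2\sqrt e\,\Sigma_N\sqrt W$, and so $W\le16\Sigma_N^2$. It remains to use $a_N\ge N^{1-\xi}$ and $\omega_N\ge(1-\xi)N^{-\xi}$. □

If $\|q^k\|^2\asymp k^{-b}$, direct summation gives
$$\Lambda_N\asymp\begin{cases}N^{1-b},&b<1-\xi,\\ N^\xi\log^2N,&b=1-\xi,\\ N^\xi,&b>1-\xi.\end{cases}\tag{3.1}$$

**Theorem 3.3.** *Let $T_1,T_2$ be affine and maximal monotone, and suppose that $\|q^k\|^2\asymp k^{-b}$ with $b>0$. Every run of Algorithm 1 satisfies the following bounds for all $N\ge1$.*

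(a) $\|p^N\|^2\le16\Lambda_N/N$.

(b) *If $b<1$, then $\|p^N\|^2\ge c\Lambda_N^{-b/(1-b)}$. If $b=1$, then $\|p^N\|^2\ge\exp(-CN^\xi)$.*

(c) *If $b<1$, then*
$$N^b\|p^N\|^2\ge c\Big(\max_{k\le N}k^b\|p^k\|^2\Big)^{-b/(1-b)} .$$
*In particular, for $b<1$ no run has $\|p^k\|^2=o(k^{-b})$.*

*Proof.* (a) This is contained in Lemma 3.2.

(b) Let $b<1$ and $Z\ge\max\{\|X^N\|^2,N^{1-b}\}$. There is $c_0\in(0,1]$ such that the sum in Lemma 3.1(c) is at least $c_0M^{1-b}$ whenever $M\ge N$. Taking $M=\lceil(4Z/c_0)^{1/(1-b)}\rceil$ gives
$$\|p^N\|^2\ge\tfrac14c_0M^{-b}\ge cZ^{-b/(1-b)} .\tag{3.2}$$
By Lemma 3.2 and (3.1), we may take $Z=C\Lambda_N$.

If $b=1$, the sum is at least $c\log(M/N)$. For $M=\lceil N\exp(CN^\xi)\rceil$ with $C$ large, its square root is at least $1+\|X^N\|$. Hence $\|p^N\|^2\ge1/M$.

(c) Denote the maximum by $K$, and note that $K\ge\|p^1\|^2>0$. Iterating Lemma 3.1(a) gives $F_k\le CKk^{-b}$ for $k\le N$. For these $k$, the same lemma and the Cauchy–Schwarz inequality give
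$$\sum_{k\le j<2k}\|u^j\|\le C\sqrt{kF_k}\le C\sqrt K\,k^{(1-b)/2}.$$
Summing over powers of two yields $\|X^N\|\le\sum_{j<N}\|u^j\|\le C\sqrt KN^{(1-b)/2}$. Now use (3.2) with $Z=CKN^{1-b}$. □

## 4. Extremal Deviations for Two Affine Subspaces

From now on we assume $(\mathrm H_b)$. We first construct a slowly converging run, which keeps the safeguard radius large. We then spend this radius to cancel most of the slowly decaying spectral components of the error.

Put $B:=(I-A)^{1/2}$ and $D:=A^{1/2}$. A *path* is a sequence $\pi=(f^k,g^k,h^k)_{k\ge1}$ of *states*, *controls* and *outputs* such that
$$f^{k+1}=Bf^k+Dg^k,\qquad h^k=Df^k-Bg^k .\tag{4.1}$$
The map $(f^k,g^k)\mapsto(f^{k+1},h^k)$ is an orthogonal involution. Paths form a vector space, on which we define the bilinear forms
$$\sigma_k(\pi,\pi'):=\xi\langle h^k,h'^k\rangle-\langle g^{k+1},g'^{k+1}\rangle .$$
We call $\sigma_k(\pi,\pi)$ the *slack* at step $k$. A path is *admissible* if $g^1=0$ and all its slacks are nonnegative.

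**Lemma 4.1.** *Runs correspond bijectively to admissible paths with $f^1=p^1$, in such a way that $\|f^k\|=\|p^k\|$, $\|g^k\|=\|u^k\|$ and $\|h^k\|=l_k$.*

*Proof.* The normal operators $Q$ and $-L$ have polar decompositions $\Phi B$ and $\Psi D$. Extend the polar factors by the identity on the kernels. They are then orthogonal and commute with $A$. The substitution $f^k=\Phi^{1-k}p^k$, $g^k=\Phi^{-k}\Psi u^k$ turns the recursion in (2.1) into that in (4.1). Equality in (2.2) gives $l_k=\|h^k\|$. □

We identify the cyclic subspace of $A$ generated by $p^1$ with $L^2(\mu)$. There $p^1$ is the constant function $\mathbf 1$ and $A$ is multiplication by $t$. Let $\pi_0$ be the path from $\mathbf 1$ with zero controls.

For $\alpha>0$ put $\phi_\alpha(t):=t^{(\alpha-b)/2}$, which belongs to $L^2(\mu)$. Given real numbers $s_k$, with $\Delta_k:=s_{k+1}-s_k$, the formulas
$$f^k=s_kDB^{k-1}\phi_\alpha,\qquad g^k=\Delta_kB^k\phi_\alpha,\qquad h^k=(s_{k+1}A-\Delta_kI)B^{k-1}\phi_\alpha\tag{4.2}$$
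define a path. We always take $s_1=s_2=0$, so that $f^1=g^1=0$. We write $\pi_\alpha$ for the path with $s_k=k^\alpha$ for $k\ge3$.

**Lemma 4.2.** *Let $\alpha,\alpha'>0$ and $\gamma:=(\alpha+\alpha')/2$. The paths $\pi_\alpha$ and $\pi_{\alpha'}$ satisfy*
$$\begin{aligned}\langle g^k,g'^k\rangle&=\kappa b\Gamma(\gamma)k^{\gamma-2}\big(\alpha\alpha'+O(k^{-\eta})\big),\\ \langle h^k,h'^k\rangle&=\kappa b\Gamma(\gamma)k^{\gamma-2}\big(\gamma-\gamma^2+\alpha\alpha'+O(k^{-\eta})\big).\end{aligned}$$
*Consequently,*
$$\sigma_k(\pi_\alpha,\pi_{\alpha'})=\kappa b\Gamma(\gamma)k^{\gamma-2}\Big(\gamma(\xi-\gamma)+\tfrac{1-\xi}{4}(\alpha-\alpha')^2+O(k^{-\eta})\Big).\tag{4.3}$$
*With $\gamma_0:=(1+\alpha+b)/2$, we also have*
$$\sigma_k(\pi_0,\pi_\alpha)=\xi\kappa b\Gamma(\gamma_0)\,s_kk^{-\gamma_0-1}\big(\gamma_0-\alpha+o(1)\big).\tag{4.4}$$

*Proof.* We have $k\Delta_k/s_k=\alpha+O(1/k)$, so the first formula follows from Lemma 2.2. Next,
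$$\langle h^k,h'^k\rangle=\int(s_{k+1}t-\Delta_k)(s'_{k+1}t-\Delta'_k)\,t^{\gamma-b}(1-t)^{k-1}d\mu .$$
Applying Lemma 2.2 term by term gives the coefficient $\gamma(\gamma+1)-(\alpha+\alpha')\gamma+\alpha\alpha'$, as claimed. Formula (4.3) follows from $\alpha\alpha'=\gamma^2-(\alpha-\alpha')^2/4$. Finally,
$$\sigma_k(\pi_0,\pi_\alpha)=\xi\int(s_{k+1}t-\Delta_k)\,t^{\gamma_0-b}(1-t)^{k-1}d\mu,$$
and Lemma 2.2 gives (4.4). □

**Lemma 4.3.** *Let $b\ge1-\xi$ and $\max\{0,\xi-\eta\}<\alpha<\xi$. There is an admissible path $\pi$ in $L^2(\mu)$, starting at $\mathbf 1$, whose states $f^m=B^{m-1}\mathbf 1+DY^m$ satisfy, for $m\ge3$ and $j\ge0$,*
$$\|f^m\|^2\ge\frac{c\Lambda_m}{m},\qquad\|DB^{m+1}f^m\|^2\ge\frac{c\Lambda_m}{m^2},\qquad\|B^jY^m\|^2\le\frac{C\Lambda_m}{(1+j/m)^{\alpha}} .\tag{4.5}$$
*If $b>1-\xi$, then in addition $\sigma_k(\pi,\pi)\ge ck^{\alpha-2}$ for all $k\ge1$.*

*Proof.* We take $\pi=\pi_0+\varepsilon\pi'$ with $\varepsilon>0$ small. Since $\sigma_k(\pi_0,\pi_0)>0$ for every $k$, any fixed finite set of slacks is positive for small $\varepsilon$. It remains to treat $k\ge k_0$, with $k_0$ independent of $\varepsilon$.

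If $b>1-\xi$, take $\pi'=\pi_\xi+\pi_\alpha$. By (4.3),
$$\sigma_k(\pi_\xi,\pi_\xi)=O(k^{\xi-2-\eta})=o(k^{\alpha-2}).$$
For large $k$ we also have $\sigma_k(\pi_\alpha,\pi_\alpha)\ge ck^{\alpha-2}$ and $\sigma_k(\pi_\xi,\pi_\alpha)>0$, while (4.4) gives $\sigma_k(\pi_0,\pi')>0$. This proves admissibility and the bound on the slack.

If $b=1-\xi$, let $\pi'$ be the path (4.2) with $\phi_\xi$ and $s_k=k^\xi\log k$ for $k\ge3$. Now $k\Delta_k/s_k=\xi+O(1/\log k)$. The computation of Lemma 4.2, with $\gamma_0=1$, gives
$$\sigma_k(\pi',\pi')=O(k^{\xi-2}\log k),\qquad\sigma_k(\pi_0,\pi')\sim\xi(1-\xi)\kappa b\,k^{\xi-2}\log k .$$
Hence $2\varepsilon\sigma_k(\pi_0,\pi')+\varepsilon^2\sigma_k(\pi',\pi')\ge0$ for all $k\ge k_0$ and all small $\varepsilon$.

In both cases $f^m\ge\varepsilon s_mDB^{m-1}\phi_\xi\ge0$ pointwise. Here $s_m$ is the sequence attached to $\phi_\xi$, and $s_m^2\asymp m^\xi\Lambda_m$. Lemma 2.2 gives the first two bounds in (4.5). It also gives
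$$\|B^jY^m\|^2\le Cs_m^2(m+j)^{-\xi}+Cm^{2\alpha}(m+j)^{-\alpha},$$
which implies the third. □

Put $\delta:=\sqrt\xi/3$. Call step $k$ *gentle* if $\|g^k\|\le\delta\|Df^k\|$, and *free* if $g^k=0$. If steps $k$ and $k+1$ are gentle, then (4.1) gives
$$\|g^{k+1}\|\le\delta(1+\delta)\|Df^k\|\le\delta\,\frac{1+\delta}{1-\delta}\,\|h^k\|\le\sqrt\xi\,\|h^k\| .$$
Thus any admissible initial segment can be continued by one free step followed by arbitrary gentle steps.

For $\lambda_0\in(0,1)$ define
$$r:=\big(1+\tfrac\delta2\sqrt{1-\lambda_0}\big)^{1/2}\in(1,2),\qquad\lambda_j:=r^{-j}\lambda_0,\qquad I_j:=[\lambda_j,r\lambda_j].$$
Call $\lambda_0$ *accessible* if $\mu(I_j)>0$ for all $j\ge0$. By $(\mathrm H_b)$, every sufficiently small $\lambda_0$ is accessible.

**Lemma 4.4.** *Let $\lambda_0$ be accessible. There is a constant $K$ with the following property. Let $m\ge1$ be an integer, let $\lambda=\lambda_j\le1/(4m)$, and put $M:=\lceil1/\lambda\rceil$. Let $f=f_0+DY$, where $f_0,Y\in L^2(\mu)$ and $f_0$ vanishes on $[\lambda,1]$. Suppose that*
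$$d:=\|DB^mf\|>0,\qquad\|B^MY\|\le\delta^2md/128 .\tag{4.6}$$
*Then, for some $i\le K/\lambda$, a sequence of $i$ gentle steps leads from $f$ to $B^if_0+y$, where $y\ne0$ is supported in $[\lambda_0,1]$.*

*Proof.* Fix a unit vector $\psi$ supported in $I_j$, and put $a:=\delta md/2$. We number the steps from $0$.

*First, we build up a component in $I_j$.* For $0\le i<m$ use the control $\frac{\delta d}{2}B^{i+1}\psi$. The state after $i$ steps is $B^i\big(f+\frac{\delta d}{2}iD\psi\big)$. Its image under $D$ has norm at least $d-\delta dm\lambda\ge d/2$, so these steps are gentle. Take free steps for $m\le i<M$.

*Second, we cancel $DY$.* For $M\le i<2M$ use the control $-B^{i+1}Y/M$. By (4.6), its norm is at most $\delta\lambda a/64$. The state after $i$ steps is
$$B^i\big(f_0+(2-i/M)DY+aD\psi\big).$$
Since $\lambda\le1/4$, we have $\|B^{2M}\psi\|\ge(1-2\lambda)^M\ge4^{-2\lambda M}\ge1/32$. Restricting to $I_j$ shows that the image of the state under $D$ has norm at least
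$$\lambda\big(a\|B^{2M}\psi\|-\|B^MY\|\big)\ge\lambda a/64 .$$
These steps are therefore gentle. The resulting state is $B^{2M}f_0$ plus a nonzero vector supported in $I_j$.

*Third, we move this vector to $I_0$.* The component coming from $f_0$ has disjoint support, so it can only increase the norm of the image under $D$. We omit it.

Let $j\ge1$, and let $y,y'$ be supported in $I_j\cup I_{j-1}=[\lambda_j,r^2\lambda_j]$, with $\|y'-y\|\le\frac12\delta\lambda_j\|y\|$. The choice of $r$ gives
$$\big\|By-\sqrt{1-\lambda_j}\,y\big\|\le\frac{(r^2-1)\lambda_j}{\sqrt{1-\lambda_j}}\|y\|\le\tfrac12\delta\lambda_j\|y\| .$$
Hence the control $D^{-1}\big(\sqrt{1-\lambda_j}\,y'-By\big)$ has norm at most $\delta\sqrt{\lambda_j}\|y\|\le\delta\|Dy\|$. It leads gently from $y$ to $\sqrt{1-\lambda_j}\,y'$.

We can thus turn the state, within this spectral subspace, through any angle up to $\delta\lambda_j/2$ per step. Reaching a nonzero multiple of $\mathbf 1_{I_{j-1}}$ requires at most a right angle, and so at most $\lceil4/(\delta\lambda_j)\rceil$ steps. Repeat this for $j-1,\dots,1$. The step counts are bounded by a geometric series with sum $O(1/\lambda)$. □

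**Theorem 4.5.** *Under $(\mathrm H_b)$, the following statements hold for Algorithm 1, with $\Lambda_N$ as in (3.1).*

(a) *$\overline E_N\asymp\Lambda_N/N$, and a single run attains this order.*

(b) *If $b<1$, then $\underline E_N\asymp\Lambda_N^{-b/(1-b)}$.*

(c) *If $b=1$, then $\log(1/\underline E_N)\asymp N^\xi$.*

(d) *If $b>1$, some run with finitely many nonzero deviations converges linearly.*

*Proof.* Theorem 3.3 bounds $\overline E_N$ from above and $\underline E_N$ from below. If $b<1-\xi$, the run $\{q^k\}$ attains both orders. Assume from now on that $b\ge1-\xi$. Then (a) follows from Lemma 4.3.

(b), (c) We give a construction valid for every $b\ge1-\xi$. Fix an accessible $\lambda_0$, a large constant $K_1\ge4$ and a small constant $c_1>0$. For large $m$, choose $\lambda=\lambda_j\in\big(\frac1{2K_1m},\frac1{K_1m}\big]$ and set
$$\tau:=\begin{cases}(c_1\Lambda_m)^{-1/(1-b)},&b<1,\\ \exp(-c_1\Lambda_m),&b\ge1.\end{cases}$$
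By (3.1), $m\tau\to0$, so $\tau<\lambda$ for large $m$. Integration by parts and $(\mathrm H_b)$ give $\int_{(\tau,1]}t^{-1}d\mu\le Cc_1\Lambda_m$ for large $m$, with $C$ independent of $c_1$.

Follow the path of Lemma 4.3 up to the state $f^m$, and take one free step. The new state is $f=f_0+DY$, where
$$f_0=B^m\mathbf 1_{[0,\tau]},\qquad Y=BY^m+t^{-1/2}B^m\mathbf 1_{(\tau,1]} .$$
Since $M\ge K_1m$, (4.5) gives
$$md\ge c\sqrt{\Lambda_m},\qquad\|B^MY\|\le C\big(K_1^{-\alpha/2}+\sqrt{c_1}\big)\sqrt{\Lambda_m}.$$
We can therefore fix $K_1$ and $c_1$ so that (4.6) holds for all large $m$.

By Lemma 4.4, we reach a state $B^if_0+y$ at an index at most $K_2m$, for a constant $K_2\ge1$. Lemma 3.1(a) gives $\|y\|\le\|p^1\|$. Continue with free steps. For $m=\lfloor N/(2K_2)\rfloor$ we obtain
$$\|f^N\|^2\le\mu([0,\tau])+(1-\lambda_0)^{N/2}\|p^1\|^2\le\begin{cases}C\Lambda_N^{-b/(1-b)},&b<1,\\ C\exp(-cN^\xi),&b\ge1.\end{cases}\tag{4.7}$$

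(d) If $b>1$, then $Y:=t^{-1/2}B\mathbf 1$ belongs to $L^2(\mu)$, and the state after the first step is $DY$. Since $\|B^MY\|\to0$ as $M\to\infty$, Lemma 4.4 applies with $m=1$, $f_0=0$ and $j$ large. After finitely many steps the state is supported in $[\lambda_0,1]$. Each later free step multiplies its squared norm by at most $1-\lambda_0$. □

We now compare this with Algorithm 3 of [4], whose deviations are $v^k=\nu_k(p^k-p^{k-1})$ with $\nu_k\in[0,1]$. We take $p^0=p^1$.

**Corollary 4.6.** *Under $(\mathrm H_b)$, every such inertial run satisfies $\|p^N\|^2\ge cN^{-b}$, however the $\nu_k$ are chosen. In contrast, $\underline E_N=o(N^{-b})$ whenever $b\ge1-\xi$.*

*Proof.* The second assertion follows from Theorem 4.5. For the first, fix the numbers $\nu_k$ used by the run. Then $p^k=\Pi_k(G)p^1$, where the polynomials $\Pi_k(\zeta)$ satisfy $\Pi_0=\Pi_1=1$ and
$$\Pi_{k+1}=(1-\beta\zeta)\Pi_k-\beta\zeta\nu_k(\Pi_k-\Pi_{k-1}).$$
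The complexification of $G$ is normal, with spectrum on the circle $\operatorname{Re}\zeta=|\zeta|^2$. Take $\zeta$ on this circle with $|\zeta|\le1/16$.

We claim that $|\Pi_k-\Pi_{k-1}|\le4|\zeta||\Pi_k|$. This holds for $k=1$. If it holds for $k$, then $|\Pi_{k+1}-\Pi_k|\le\frac52|\zeta||\Pi_k|$ and $|\Pi_{k+1}|\ge\frac{27}{32}|\Pi_k|$, so it holds for $k+1$. It follows that
$$|\Pi_{k+1}|\ge\big(|1-\beta\zeta|-8|\zeta|^2\big)|\Pi_k|\ge(1-10|\zeta|^2)|\Pi_k| .$$
Hence $|\Pi_N|\ge1/2$ when $|\zeta|^2\le1/(256N)$, and
$$\|p^N\|^2\ge\tfrac14\,\mu\big([0,\beta(2-\beta)/(256N)]\big)\ge cN^{-b}.\qquad\square$$

## 5. Finite Termination and an Example

The algorithm of [4] stops when $x_1^k=x_2^k$ and $y_1^k+y_2^k=0$. By Lemma 2.1, this means that $\hat p^k\in\mathcal S$, which requires $\|v^k\|\ge\|p^k\|$. We first show that so large a deviation must be preceded by a rapid decrease of the error.

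**Lemma 5.1.** *Let $\varepsilon>0$ and $0<\gamma<(1-\xi)/\xi$. There is $C=C(\varepsilon,\gamma,\xi)$ such that every run with $\|u^N\|\ge\varepsilon\|p^N\|$ satisfies*
$$\|p^N\|^2\le Cj^{-\gamma}F_{N-j}\qquad(1\le j<N).$$

*Proof.* We read the associated path backwards. Put $H_0:=0$ and, for $1\le i<N$,
$$\bar f^i:=f^{N+1-i},\qquad\bar g^i:=h^{N-i},\qquad H_i:=\|\bar f^i\|^2+\|\bar g^i\|^2 .$$
Since (4.1) is an orthogonal involution, $\bar f^{i+1}=B\bar f^i+D\bar g^i$ and $H_i=\|f^{N-i}\|^2+\|g^{N-i}\|^2\le F_{N-i}$. Admissibility gives
$$H_i-H_{i-1}\ge(1-\xi)\|\bar g^i\|^2 .\tag{5.1}$$
Define $Z^1:=0$ and $Z^{i+1}:=BZ^i+\bar g^i$. Then $\bar f^i=B^{i-1}f^N+DZ^i$, so
$$\sqrt{H_i}\le\|f^N\|+\|DZ^i\|+\|\bar g^i\| .\tag{5.2}$$

*Claim.* Suppose that $\vartheta H_i\le\|DZ^i\|^2+K\|\bar g^i\|^2$ for $i_0\le i<N$. If $\gamma'>0$ and $\frac{\gamma'}{(1+\gamma')(1-\xi)}<\vartheta$, then $H_j\ge cj^{\gamma'}H_1$ for $1\le j<N$, with $c=c(\vartheta,K,i_0,\gamma',\xi)$.

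To prove this, take a large integer $i_1\ge i_0$. Since $H_i$ is nondecreasing, it suffices to treat $j\ge i_1$. Put
$$a_i:=(i+i_1)^{-\gamma'},\qquad\omega_i:=(i+i_1)^{-1-\gamma'},\qquad W:=\sum_{i=1}^j\omega_iH_i .$$
Lemma 2.3 gives
$$\omega_{i+1}\|Z^{i+1}\|^2\le\omega_i\|Z^i\|^2-\omega_i\|DZ^i\|^2+\frac{a_i}{1+\gamma'}\|\bar g^i\|^2 .$$
Summing yields the Hardy-type inequality
$$\sum_{i\le j}\omega_i\|DZ^i\|^2\le\frac1{1+\gamma'}\sum_{i\le j}a_i\|\bar g^i\|^2 .$$
Summation by parts in (5.1) gives $(1-\xi)\sum_{i\le j}a_i\|\bar g^i\|^2\le a_jH_j+\gamma'W$. By monotonicity of $H_i$, the indices $i<i_0$ contribute at most a fraction $2^{1+\gamma'}i_0/i_1$ of $W$. Since $\omega_i\le a_i/i_1$, we conclude that
$$\vartheta\Big(1-\frac{2^{1+\gamma'}i_0}{i_1}\Big)W\le\Big(\frac1{1+\gamma'}+\frac K{i_1}\Big)\frac{a_jH_j+\gamma'W}{1-\xi}.$$
For $i_1$ large enough this gives $a_jH_j\ge cW\ge c\,\omega_1H_1$, which proves the claim.

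We apply the claim twice. The hypothesis of the lemma gives $H_i\ge H_1\ge(1+\varepsilon^2)\|f^N\|^2$. By (5.2), the claim applies with $i_0=K=1$, some $\vartheta=\vartheta(\varepsilon)>0$ and a small $\gamma'$. Hence $\|f^N\|^2\le Ci^{-\gamma'}H_i$.

Inserting this bound into (5.2) shows that the hypothesis of the claim holds for every $\vartheta<1$, with suitable $K$ and $i_0$. Since $\frac{\gamma}{(1+\gamma)(1-\xi)}<1$, we may now take $\gamma'=\gamma$. □

**Theorem 5.2.** *Assume $(\mathrm H_b)$.*

(a) *If $b<1-\xi^2$, then $\|v^N\|/\|p^N\|\to0$ uniformly over all runs. Thus the orders in Theorem 4.5 also hold for the points $\hat p^N$, and there is $N_0$ such that no run passes the stopping test at any $N\ge N_0$. From the starting point $q^{N_0}$, no run ever passes it.*

(b) *If $b>1-\xi^2$, $\beta=1$ and $\mu$ has support $[0,1]$, then for every sufficiently large $N$ some run has $\hat p^N\in\mathcal S$.*

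*Proof.* (a) Choose $\gamma\in(0,(1-\xi)/\xi)$ with $(1+\gamma)(1-b)>\xi$. Suppose that $\|u^N\|\ge\varepsilon\|p^N\|$ and $N\ge2$. Theorem 3.3(b), Lemma 5.1 with $j=\lfloor N/2\rfloor$, and Lemma 3.2 give
$$c\Lambda_N^{-b/(1-b)}\le\|p^N\|^2\le CN^{-1-\gamma}\Lambda_N .$$
Therefore $N^{(1+\gamma)(1-b)}\le C\Lambda_N$. By (3.1), this bounds $N$ independently of the run. For the last assertion, a run from $q^{N_0}$, preceded by $q^1,\dots,q^{N_0-1}$, is a run from $p^1$.

(b) Choose $\alpha$ as in Lemma 4.3 and $\theta>1/\xi$. If $b<1$, require also that $\theta-\alpha<\xi b/(1-b)$. This is possible because $b>1-\xi^2$.

Take the path that gives (4.7), for which $m\asymp N$ and $m\le N/2$. Its slack is at least $cN^{\alpha-2}$ for $k<m$. From index $N$ on it is free and has squared norm $o(N^{\alpha-\theta})$. We use its slack to start a second, orthogonal path.

The operator $R-R^*$ is skew and commutes with $A$. Since $\beta=1$, it satisfies $(R-R^*)^*(R-R^*)=16A(I-A)$. The cyclic subspace generated by $(R-R^*)p^1$ is therefore orthogonal to that of $p^1$, and can be identified with $L^2(\mu|_{(0,1)})$. Lemmas 4.2 and 4.4 apply in this second subspace.

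Let $(f_\theta^j,g_\theta^j,h_\theta^j)$ be the path $\pi_\theta$ there. By Lemmas 4.2 and 2.2,
$$\|g_\theta^j\|^2\sim\theta\|h_\theta^j\|^2\asymp j^{\theta-2},\qquad\|D^{-1}f_\theta^j\|^2\asymp j^\theta .$$
Since $\theta\xi>1$, there is $j_0\ge3$ such that $\|h_\theta^{j-1}\|^2\le\xi\|g_\theta^j\|^2$ for $j\ge j_0$.

We run this path backwards and switch it on gradually. Put $\varepsilon_N^2:=c_2N^{\alpha-\theta}$, $\chi_1:=0$, and $\chi_k:=\min\{1,\frac{k-2}{m-2}\}$ for $k\ge2$. Write $j=N+j_0-k$. Because (4.1) is an involution, the states $\varepsilon_N\chi_kf_\theta^j$, $1\le k\le N$, are generated by the controls
$$\varepsilon_N\big(\chi_kh_\theta^{j-1}+(\chi_{k+1}-\chi_k)D^{-1}f_\theta^{j-1}\big),\qquad1\le k<N .$$
The first state and the first control vanish. Let step $N$ be free.

For $m\le k<N$, the output is $\varepsilon_Ng_\theta^{j-1}$ and the next control is $\varepsilon_Nh_\theta^{j-2}$ or $0$. The slack is then nonnegative. For $k<m$, the next control has squared norm at most $C\varepsilon_N^2N^{\theta-2}=Cc_2N^{\alpha-2}$. Slacks of orthogonal paths add, so for small $c_2$ the sum of the two paths is admissible up to this point.

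At index $N+1$ the second component is $\varepsilon_NBf_\theta^{j_0}$. The vector $Bf_\theta^{j_0}$ is nonzero, lies in the range of $D$, and does not depend on $N$. Choose a new $\lambda_0\in(\frac1{1+\xi},1)$, which is accessible because $\mu$ has full support. As in the proof of Theorem 4.5(d), a fixed number $i$ of gentle steps brings the second component to $\varepsilon_Ny$. Here $y\ne0$ is independent of $N$ and supported in $[\lambda_0,1]$. These steps are also gentle for the sum.

Take one more free step, at $k=N+i+1$. Then
$$l_k^2\ge\lambda_0\varepsilon_N^2\|y\|^2,\qquad\|p^{k+1}\|^2\le(1-\lambda_0)\varepsilon_N^2\|y\|^2+o(\varepsilon_N^2).$$
Since $1-\lambda_0<\xi\lambda_0$, the deviation $v^{k+1}=-p^{k+1}$ passes the safeguard for large $N$. It gives $\hat p^{N+i+2}=0\in\mathcal S$. □

**Example 5.3.** Let $\mathcal H=L^2((0,1);\mathbb R^2)$. Let $V_1$ and $V_2$ consist of the functions whose value at almost every $t$ is parallel to $(\sqrt{1-t},\sqrt t)$ and to $(\sqrt{1-t},-\sqrt t)$, respectively. Then $\mathcal S=\{0\}$, and $P$ acts by the matrix $\operatorname{diag}(1-t,t)$.

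Take $\beta=1$ and $p^1=(z^1,0)$, where $z^1(t)=(\sqrt b\,t^{(b-1)/2},0)$. By (2.4), $\mu([0,t])=t^b$. Thus every regime of Theorems 4.5 and 5.2 occurs for this one pair of subspaces. For instance, let $\xi=1/2$ and $b=2/3$. The squared error at iteration $N$ has order $N^{-2/3}$ without deviations, $N^{-1/2}$ with the worst deviations, and $N^{-1}$ with the best ones.

## 6. Conclusion and Further Research

For Algorithm 1 on two affine subspaces satisfying $(\mathrm H_b)$, the effect of deviations changes at three values of $b$. At $1-\xi$ they begin to alter the order of the error, in both directions. Above $1-\xi^2$ they can trigger the stopping test at arbitrarily late iterations, under the additional hypotheses of Theorem 5.2(b). Above $1$, finitely many of them give linear convergence.

We have not decided termination at $b=1-\xi^2$. The case of more than two operators or general stepsizes also remains open: the projection step is then nonlinear in general, and our proofs do not cover it.
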